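# How Much Can the Choice of Rates Help a Greedy Scheduler with Gaussian Broadcast and Multiple Access Links?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiuser Greedy Maximum Weight (MGMW) scheduler can lose throughput when it is offered more rate points. We ask how much can be gained by choosing these points well. We consider Gaussian links with up to $n$ users, node exclusive interference, and single-hop arrivals that may be correlated across edges. The designer fixes a finite table of rates for each channel. The table may be tuned to the network but not to the traffic, and identical channels must receive identical rates. When all rates are offered, the worst-case efficiency ratio of MGMW is exactly $1/(n+1)$. With the best table, it lies between $1/20$ and $1/2$ in downlink networks for every $n$, and it equals $(1+o(1))\ln\ln n/\ln n$ in uplink networks. When both broadcast and multiple access links are permitted, it lies between $1/(n+1)$ and $n/(n^2+1)$, so tables give no first-order gain. For two-user links of both types, no table guarantees more than $2/5$.

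## I. INTRODUCTION

Maximum weight scheduling is throughput optimal [1], but its cost has led to much interest in greedy schedulers. For point-to-point links under node exclusive interference, Greedy Maximal Matching (GMM) stabilizes half of the optimal stability region [2]. Its performance on a given graph is described by local pooling [3], [4], [5]. Guarantees are also known for arbitrary maximal schedules [6], [7] and for fixed priorities [8].

Sridharan, Koksal and Uysal-Biyikoglu [9] extended GMM to Gaussian broadcast channels (BC) and multiple access channels (MAC). They bounded the efficiency ratio of the resulting MGMW scheduler by multiuser local pooling factors. They also found that access to the whole capacity region of a link can hurt. In their two-user examples it drives the efficiency down to about $1/2$, and they suggested that well chosen fixed rates may do better. Other work on scheduling with multiuser decoding studies the optimization of a slot or a frame [10], [11].

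In this paper we ask what the best choice of rates can guarantee. The only guarantee we know for all node exclusive networks comes from the standard weight comparison of [2]. It gives $1/(n+1)$ when links have up to $n$ users and all rates are offered. We first show that this value is exact. We then keep the scheduler unchanged and optimize over finite rate tables that treat identical channels identically. Table I summarizes the results. Efficiency is always measured against the stability region of the full multiuser capacity regions.

| Networks | All rates offered | Best rate table |
|---|---|---|
| Downlink | $1/(n+1)$ | between $1/20$ and $1/2$ |
| Uplink | $1/(n+1)$ | $(1+o(1))\ln\ln n/\ln n$ |
| BC only, any topology | $1/(n+1)$ | at least $1/(24+8\sqrt n)$ |
| BC and MAC, any topology | $1/(n+1)$ | between $1/(n+1)$ and $n/(n^2+1)$ |

Table I: Worst-case efficiency ratio of MGMW.

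The uplink guarantee cannot be obtained by comparing weights slot by slot, since every table sometimes collects at most a fraction $2/\sqrt n$ of the maximum weight. We instead combine a blocking inequality, in the spirit of [6], [7], with a bound on the time for which a fluid queue can be positive. Our upper bounds use the idea, from [4] and [9], of arrivals that replace exactly what is served. We develop it so that one network defeats every table, however ties are broken. These upper bounds concern MGMW only. They do not apply to other algorithms, such as greedy selection by marginal gains [12].

Section II gives the model. Section III defines rate tables and treats variable rate MGMW. Section IV considers networks with one type of multiuser link, and Section V considers networks with both. Proofs are in the appendices.

## II. SYSTEM MODEL

A network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without parallel edges, with its edges numbered. Edge $e$ has signal-to-noise ratio (SNR) $P_e>0$ and capacity $c_e=\ln(1+P_e)$.

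Fix $n\ge2$. A *star* is a set of at most $n$ edges with a common transmitter (type BC) or a common receiver (type MAC). The common node is the *hub*, and the other nodes are the *leaves*. We use the standard Gaussian capacity regions [13]. A MAC star $S$ supports the rates $x\succeq0$ if
$$\sum_{e\in S'}x_e\le\ln\Big(1+\sum_{e\in S'}P_e\Big)\quad\text{for all }S'\subseteq S.\tag{1}$$
A BC star with SNRs $P_1\le\dots\le P_k$ supports $x\succeq 0$ if
$$F(x):=\sum_{i=1}^k\frac{e^{X_i}-e^{X_{i-1}}}{P_i}\le1,\qquad X_i=x_1+\dots+x_i,\quad X_0=0.\tag{2}$$
Both regions are convex and closed under decreasing a rate. Condition (2) implies
$$\sum_i x_i\le\max_i c_i\qquad\text{and}\qquad\sum_i x_i/P_i\le1.\tag{3}$$

A *BC network* permits all BC stars, a *MAC network* permits all MAC stars, and a *mixed network* permits both. A *downlink network* is a BC network in which no node has both incoming and outgoing edges. An *uplink network* is a MAC network with the same property. In these two cases the hubs are access points, and a user may be adjacent to many of them.

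A *link* is a permitted star together with positive rates that it supports. We identify a link with its rate vector in $\mathbb R^{\mathcal E}$. A *schedule* is a set of node-disjoint links, and its rate vector is their sum. The optimal stability region $\Lambda$ is the convex hull of the rate vectors of all schedules.

The queues evolve as
$$Q(t+1)=(Q(t)-r(t))^++A(t+1),$$
where $r(t)$ is the schedule used in slot $t$. The arrival vectors $A(t)$ are nonnegative and i.i.d. over time, with mean $\lambda$ and finite second moments. As in [9], they may be correlated across edges. The system is *stable* if some bounded set is visited at a time $t\ge1$ with finite mean, from every initial state.

For a vector $\nu$, the *load* of a set of edges is the sum of $\nu_e/c_e$ over that set. We write $\|\cdot\|$ for the Euclidean norm.

## III. MGMW WITH A RATE TABLE

MGMW is given a set of *offered* links. In each slot, link $x$ has weight $\langle Q,x\rangle$. The scheduler repeatedly selects a heaviest offered link that shares no node with the links already selected, until no such link has positive weight. In *variable rate MGMW*, all links are offered.

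**Definition 1.** A *rate table* $\mathsf T$ assigns to each type and each list of at most $n$ SNRs a finite, possibly empty, set of positive rate vectors in the corresponding capacity region. Each permitted star is offered at the rates assigned to its type and its list of SNRs, read in edge order.

GMM is the table that offers only single edges at full capacity. The fixed rate scheduler of [9] is also a table, provided that identical links use identical rate pairs.

The *efficiency ratio* $\gamma(\mathcal G,\mathsf T)$ is the supremum of all $\gamma$ such that MGMW is stable for every arrival law with mean in $\gamma\Lambda$ and every tie-breaking rule. For a class of networks, the best guarantee is
$$\Gamma_n=\inf_{\mathcal G}\ \sup_{\mathsf T}\ \gamma(\mathcal G,\mathsf T).$$
We write $\Gamma_n^{\rm DL}$, $\Gamma_n^{\rm UL}$, $\Gamma_n^{\rm BC}$ and $\Gamma_n^{\rm mix}$ for downlink, uplink, BC and mixed networks. The following theorem gives the benchmark for these quantities.

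**Theorem 1.** *In each of the four classes, the infimum over networks of the efficiency ratio of variable rate MGMW is $1/(n+1)$.*

*Proof:* See Appendix A. ∎

For the two-user links of [9], the worst case is therefore $1/3$. The loss arises when a link occupies $n+1$ nodes but carries little more than one edge could carry alone.

## IV. NETWORKS WITH ONE TYPE OF MULTIUSER LINK

In a BC network or a MAC network, each edge $e$ has a well defined hub $v(e)$ and leaf $u(e)$. We divide the edges into classes according to their SNRs, and write $f\sim e$ if $f$ and $e$ have the same hub and the same class. Our tables run every edge at nearly the same fraction $\theta\in(0,1]$ of its capacity.

**Definition 2.** Let $\mathcal F$ be a family of permitted stars, with membership determined by the SNRs, that contains all single edges and is closed under taking subsets. It is *$(\theta,D)$-admissible* if there are numbers $\alpha_f\ge0$ such that:

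(a) Every $S\in\mathcal F$ supports the rates $\theta c_f$, $f\in S$.

(b) If $S\in\mathcal F$ has hub $v(e)$, $|S|<n$ and $S\cup\{e\}\notin\mathcal F$, then $\sum_{f\in S,\,f\sim e}\alpha_f\theta c_f\ge1$.

(c) For every edge $e$ and every link $x$, offered or not, $\sum_{f\sim e}\alpha_fx_f\le D$.

Let $\mathsf T_\delta$ be the table that offers each $S\in\mathcal F$ at the rates $\theta(1-\delta)^{|S|}c_f$. The small penalty for each additional user keeps a nearly empty queue from occupying a leaf as part of a heavy link.

**Theorem 2.** *Let $\mathcal G$ be a downlink or uplink network with a $(\theta,D)$-admissible family, and let $\gamma<1/(D+3/\theta)$. Then $\gamma(\mathcal G,\mathsf T_\delta)\ge\gamma$ for some $\delta>0$, which may depend on $\mathcal G$ and $\gamma$.*

*Proof:* See Appendix B. ∎

### A. Downlink Networks

For the BC, we group edges whose capacities agree within a factor of two, with one further class for all weak edges. A link contains at most one edge of each class, and $\theta=1/4$.

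**Theorem 3.** *For every $n\ge2$, $\ 1/20\le\Gamma_n^{\rm DL}\le1/2$.*

*Proof:* See Appendix C. ∎

### B. Uplink Networks

A MAC with $k$ users of unit SNR has sum rate $\ln(1+k)$. Small links thus waste the capacity of access points, while large links waste the time of users. No table avoids both losses.

**Theorem 4.** *As $n\to\infty$, $\ \Gamma_n^{\rm UL}=(1+o(1))\dfrac{\ln\ln n}{\ln n}$.*

*Proof:* See Appendix D. ∎

**Example 1.** We show that Theorem 4 is not a per-slot guarantee. Let all edges have the same SNR $P$ and capacity $c$, with $P$ so small that $\ln(1+nP)\ge nc/2$. Let $sc$ be the largest sum rate that a given table offers on such stars. Let $k\ge s$ be the smallest number of edges that attains it.

At one access point with $n$ unit queues, MGMW collects at most a fraction $2s/n$ of the maximum weight. Now take an access point with $k$ unit queues, and give each of its users a queue of length $s/2$ to a private access point. MGMW selects the $k$-user link, of weight $sc$, whereas the private edges together have weight $ksc/2$. In one of the two states the fraction collected is at most $\min(2s/n,2/s)\le2/\sqrt n$.

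### C. Broadcast Networks of Arbitrary Topology

The downlink tables also improve the order of the guarantee when nodes both transmit and receive.

**Theorem 5.** *For every $n\ge2$, $\ \Gamma_n^{\rm BC}\ge1/(24+8\sqrt n)$.*

*Proof:* See Appendix C. ∎

## V. NETWORKS WITH BOTH TYPES OF MULTIUSER LINK

In a mixed network, an edge can be served by a BC at its transmitter or by a MAC at its receiver. For every table there is traffic that needs one type and makes MGMW choose the other.

**Theorem 6.** *For every $n\ge2$,*
$$\frac1{n+1}\le\Gamma_n^{\rm mix}\le\frac n{n^2+1}.$$

*Proof:* See Appendix E. ∎

For $n=2$, the best guarantee lies between $1/3$ and $2/5$. Hence no table recovers the fraction $1/2$ that GMM guarantees in point-to-point networks.

## VI. CONCLUSIONS

The value of choosing rates for MGMW depends on which multiuser channels are present. Starting from $1/(n+1)$, the best table raises the worst-case efficiency to a constant in the downlink and to about $\ln\ln n/\ln n$ in the uplink. It gives no first-order gain when both types are permitted.

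These are worst-case results. The constant $1/20$ has not been optimized, and the networks behind Theorem 6 have widely separated SNRs. We have not determined the order of $\Gamma_n^{\rm BC}$ or the exact value of $\Gamma_2^{\rm mix}$. Our upper bounds do not cover tables that vary with time or that treat identical channels differently.

## APPENDIX A
## UNSTABLE TRAFFIC PATTERNS AND PROOF OF THEOREM 1

**Lemma 1.** *Let $q^0,q\succeq0$ with $q\ne0$, and put*
$$\Phi_T(x)=\langle q^0+Tq,x\rangle+\tfrac12\|x\|^2.$$
*Let $r$ be a random schedule with finitely many values, such that:*

*(i) every link of $r$ is offered and maximizes $\Phi_T$ over the offered links, for all $T\ge0$;*

*(ii) every edge with $q^0_e+q_e>0$ has an endpoint used by $r$.*

*If $\mathbb E r\in\beta\Lambda$, then the efficiency ratio is at most $\beta$.*

*Proof:* Fix a value of $r$, let $M$ be the maximum of $\Phi_T$, and consider the state $Q=q^0+Tq+r$. A link $y$ of $r$ has weight $M+\frac12\|y\|^2$.

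Let $x$ be an offered link that is not in $r$. All its edges contain its hub, so it shares edges with at most one link $y$ of $r$. Put $y=0$ if there is no such link. Then
$$\langle Q,x\rangle=\Phi_T(x)+\tfrac12\|y\|^2-\tfrac12\|x-y\|^2<M+\tfrac12\|y\|^2.$$
Thus $x$ is either lighter than a link of $r$ with which it conflicts, or lighter than every link of $r$. By induction, MGMW selects all links of $r$ before any other link, however ties are broken. By (ii), no link of positive weight then remains. The state after service is $q^0+Tq$.

Now let the arrivals be independent copies of $r+\epsilon q$, starting from $q^0$ plus one such arrival. The state after service increases by $\epsilon q$ in every slot, so the system is unstable. The arrival mean lies in $(\beta+O(\epsilon))\Lambda$. Let $\epsilon\to0$. ∎

We apply Lemma 1 to the following *layered networks*. Fix a type, integers $1\le a\le d$, and a finite set $\mathcal L$ of SNR lists, each of length at most $n$ and with exactly $k\ge1$ *marked* entries. Let $R=k|\mathcal L|$. Identify each $\tau\in\mathbb Z_R$ with a pair consisting of a list in $\mathcal L$ and a cyclic shift of $\mathbb Z_k$.

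- The hubs are the pairs $(B,g)$, where $B$ is an $a$-subset of $\{1,\dots,d\}$ and $g\in\mathbb Z_R$.
- The *shared leaves* are the triples $(U,g,l)$, where $U$ is an $(a-1)$-subset, $g\in\mathbb Z_R$ and $l\in\mathbb Z_k$.
- For each $U$, each $i\notin U$, and all $g,\tau\in\mathbb Z_R$, we add a star with hub $(U\cup\{i\},g+\tau)$ and with the SNR list of $\tau$. Its marked edges are joined to the $k$ leaves $(U,g,l)$, in the order given by the shift of $\tau$. Each unmarked edge is joined to a new *private leaf*.

Edges are directed according to the type, and the edges of each added star are numbered in list order. There are no parallel edges.

Given a random list in $\mathcal L$ with a rate vector $y$, we form a random schedule $r$. Choose the shift and $i\in\{1,\dots,d\}$ uniformly and independently, and activate at the rates $y$ all added stars with the resulting $(i,\tau)$. These stars are node-disjoint. They use all hubs with $i\in B$ and all shared leaves with $i\notin U$. Every marked edge has $U\subset B$, so it has an endpoint used by $r$. Under $\mathbb Er$,
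$$\text{load at a hub}=\frac ad\,\mathbb E\sum_j\frac{y_j}{c_j},\tag{4}$$
$$\text{load of the edges of SNR }P\text{ at a shared leaf}=\frac{d-a+1}{dk}\,\mathbb E\sum_{j\text{ marked},\,P_j=P}\frac{y_j}{c_j}.\tag{5}$$

**Lemma 2.** *Let $\mathcal L$ consist of one list of length $k$ with all entries marked, and let $d=(k+1)a-1$. Let $y$ be fixed, with $s=\sum_jy_j/c_j$. If (i) holds for some $q^0,q$ as in Lemma 1, then the efficiency ratio is at most $sa/d$.*

*Proof:* Condition (ii) holds since all edges are marked. By (4) and (5), every node has load $sa/d$. The graph is bipartite, so the integrality of the bipartite matching polytope gives $\mathbb Er\in(sa/d)\Lambda$. Apply Lemma 1. ∎

For $k=1$ and $a=2,3$, these networks are the six-cycle and the Desargues graph, which are known bad cases for GMM [3], [5].

*Proof of Theorem 1:* The lower bound is the argument of [2]. Each link of positive weight in a maximum weight schedule shares a node with a selected link that is at least as heavy. A selected link has at most $n+1$ nodes. Hence the selected schedule has weight at least $W/(n+1)$, where $W=\max_{\mu\in\Lambda}\langle Q,\mu\rangle$. For $\lambda\in\gamma\Lambda$, the expected one-slot change of $\|Q\|^2$ is at most a constant minus $2(\frac1{n+1}-\gamma)W$. This gives stability for $\gamma<1/(n+1)$.

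For the upper bound we use Lemma 2 with $k=n$ and $a\to\infty$. It suffices to verify (i) with $s$ arbitrarily close to $1$.

*Uplink and mixed networks.* Use the MAC type with all SNRs equal to $P$. Let $y_j=\ln\frac{1+jP}{1+(j-1)P}$, $q=\mathbf 1$ and $q^0=T_0\mathbf 1$. Every link, padded with zeros, lies in the $n$-user polytope (1). By (3), this includes the BC links when they are permitted. The convex function $\Phi_T$ attains its maximum over this polytope at a vertex. For large $T_0$, such a vertex has maximum sum and is therefore a permutation of $y$. So (i) holds, and $s=\ln(1+nP)/\ln(1+P)\to1$ as $P\to\infty$.

*Downlink and BC networks.* Take $P_1<\dots<P_n$ and any $y\succ0$ with $F(y)=1$. With $1/P_{n+1}=0$,
$$F(x)=\sum_j\Big(\frac1{P_j}-\frac1{P_{j+1}}\Big)e^{X_j}-\frac1{P_1}.$$
All coefficients of the exponentials are positive. Hence $\xi=\nabla F(y)\succ0$, and the Hessian of $F$ on the nonnegative orthant is at least $\mu I$ for some $\mu>0$.

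For a link $x$ of the network, let $\bar x_j$ be its total rate on edges of SNR $P_j$. By (2), $F(\bar x)\le1$, and so
$$\langle\xi,\bar x-y\rangle\le-\tfrac\mu2\|\bar x-y\|^2.$$
Choose $T_0\ge1/\mu$ with $T_0\xi\succeq y$. On edges of SNR $P_j$, put $q_e=\xi_j$ and $q^0_e=T_0\xi_j-y_j$. Since $\|x\|\le\|\bar x\|$,
$$\Phi_T(x)-\Phi_T(y)\le(T_0+T)\langle\xi,\bar x-y\rangle+\tfrac12\|\bar x-y\|^2\le0.$$
So (i) holds. By (3), $s\le c_n/c_1$, which tends to $1$ as the SNRs approach a common positive value. ∎

We also record the form of Lemma 2 that applies to tables.

**Lemma 3.** *Fix a type, an integer $a$, and an SNR $P$ with capacity $c$. Let $\mathcal G$ be the downlink or uplink network formed as the disjoint union of the networks of Lemma 2, for the lists $(P,\dots,P)$ of lengths $1,\dots,n$. Suppose that the largest sum rate that $\mathsf T$ assigns to these lists is $sc$. Then it is attained at a length $k$ for which*
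$$\gamma(\mathcal G,\mathsf T)\le\frac{sa}{(k+1)a-1}.$$
*If $\mathsf T$ assigns no rates to these lists, then $\gamma(\mathcal G,\mathsf T)=0$.*

*Proof:* Among the entries of largest sum, let $y$ have the largest norm, and let $k$ be its length. There are finitely many entries, so (i) holds in the $k$th component with $q=\mathbf 1$, $q^0=T_0\mathbf 1$ and $T_0$ large. The efficiency ratio of a network is at most that of any component. If there are no entries, nothing is served. ∎

## APPENDIX B
## PROOF OF THEOREM 2

We use fluid limits [14], letting $\delta$ tend to zero along with the scaling. Steps 1 and 2 apply to any BC network or MAC network.

*Step 1: A blocking inequality.* Fix a horizon $T_0$. Consider a sequence of trajectories indexed by $p\ge2$. Trajectory $p$ uses $\delta=1/p$, starts with $\|Q(0)\|_1=N\ge p^2$, and satisfies
$$\Big\|\sum_{s=1}^tA(s)-t\lambda^{(p)}\Big\|_1\le\frac Np\quad\text{for all }t\le(T_0+1)N,\tag{6}$$
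for some $\lambda^{(p)}\in\gamma\Lambda$. Scale time and queues by $N$. Departures per slot are bounded, so a subsequence converges uniformly to
$$q(t)=q(0)+\lambda t-z(t),$$
where $\lambda\in\gamma\Lambda$, $\|q(0)\|_1=1$, and the cumulative departures $z$ are Lipschitz and nondecreasing.

Let $t$ be a point of differentiability and let $H=\{f:q_f(t)>0\}$. We claim that every $e\in H$, with hub $v$ and leaf $u$, satisfies
$$\sum_{u(f)\in\{u,v\}}\frac{\dot z_f}{\theta c_f}+\sum_{\substack{f\in H\\v(f)=u}}\frac{\dot z_f}{\theta c_f}+\sum_{\substack{f\in H\\v(f)=v}}\frac{\dot z_f}{n\theta c_f}+\sum_{\substack{f\in H\\f\sim e}}\alpha_f\dot z_f\ \ge\ 1.\tag{7}$$

Write $w_f=c_fQ_f$ and $w(S)=\sum_{f\in S}w_f$. The link on $S$ has weight $\theta(1-\delta)^{|S|}w(S)$. By continuity, there are $\eta,\Delta>0$ such that, for large $p$, every slot in $[tN,(t+\Delta)N]$ has
$$w_f\ge2\eta N\quad(f\in H),\qquad w_f\le\eta N/n\quad(f\notin H).$$
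In addition, all $w_f$ are $O(N)$.

In such a slot, let $S$ be the first selected star that uses $u$ or $v$. It exists because $\{e\}$ has positive weight. When $S$ was selected, $\{e\}$ and every $S\setminus\{f\}$ were available. Comparing weights gives
$$w(S)\ge w_e\ge2\eta N,\qquad w_f\ge\delta\,w(S)\ge2\eta p\quad(f\in S).$$
For large $p$, every queue in $S$ therefore exceeds its rate, and each $f\in S$ has departures of at least $(1-\delta)^n\theta c_f$. There are three cases.

1. If $u$ or $v$ is a leaf of $S$, then $S$ contains an edge of the first sum in (7).
2. If $u$ is the hub of $S$, then $S$ meets $H$, because $w(S\setminus H)\le\eta N$. So $S$ contains an edge of the second sum.
3. Otherwise $v$ is the hub and $u$ was still free. Put $S'=(S\cap H)\cup\{e\}$. Then $w(S')\ge w(S)+\eta N$, so $(1-\delta)^nw(S')>w(S)$ for large $p$. All nodes of $S'$ were free when $S$ was selected, so $S'\notin\mathcal F$. Hence either $|S\cap H|=n$, or (b) applies to $S\cap H$.

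In each case, the left side of (7), evaluated on the departures in this slot, is at least $(1-\delta)^n$. Summing over the slots, letting $p\to\infty$, and then letting $\Delta\to0$ proves (7).

*Step 2: The time for which a queue is positive.* Fix $t_1\in[0,T_0]$. Let $J_f=\{t\in[t_1,T_0]:q_f(t)>0\}$, and let $h_f$ be its measure. Almost everywhere on $[t_1,T_0]\setminus J_f$ we have $\dot q_f=0$, that is, $\dot z_f=\lambda_f$. Therefore
$$\int_{J_f}\dot z_f\le q_f(t_1)+\lambda_fh_f,\qquad\int_{J_e}\dot z_f\le q_f(t_1)+\lambda_f(h_f+h_e).$$
Put $\rho_f=\lambda_f/(\theta c_f)$ and integrate (7) over $J_e$. We use the second bound for the first sum, and the first bound for the other sums. This gives
$$\begin{aligned}h_e\le{}&C\|q(t_1)\|_1+\sum_{u(f)\in\{u,v\}}\rho_f(h_f+h_e)+\sum_{v(f)=u}\rho_fh_f\\&+\frac1n\sum_{v(f)=v}\rho_fh_f+\sum_{f\sim e}\alpha_f\lambda_fh_f,\end{aligned}\tag{8}$$
where $C$ depends only on the network and the family. Since $\lambda\in\gamma\Lambda$, every node $o$ and every edge $e$ satisfy
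$$\sum_{u(f)=o}\rho_f\le\frac\gamma\theta,\qquad\sum_{v(f)=o}\rho_f\le\frac{n\gamma}\theta,\qquad\sum_{f\sim e}\alpha_f\lambda_f\le\gamma D.\tag{9}$$

*Step 3: Downlink and uplink networks.* Here $v$ is never a leaf and $u$ is never a hub. Let $h=\max_eh_e$. Then (8) and (9) give $h\le C\|q(t_1)\|_1+\gamma(3/\theta+D)h$. By the assumption on $\gamma$,
$$h_e\le C'\|q(t_1)\|_1\quad\text{for all }e,\tag{10}$$
where $C'$ does not depend on $\lambda$, $t_1$, $T_0$ or the fluid limit.

*Step 4: From (10) to stability.* Take $T_0=|\mathcal E|C'+1$. By (10) with $t_1=0$, there is a time in $[0,T_0)$ at which $q=0$. Applying (10) from that time, and using continuity, gives $q(T_0)=0$.

It follows that for some $p$, every trajectory with $\delta=1/p$, $N\ge p^2$ and (6) satisfies $\|Q(\lceil T_0N\rceil)\|_1\le N/2$. Otherwise, one violating trajectory for each $p$ would yield a fluid limit with $q(T_0)\ne0$. Fix this $p$. It does not depend on the arrival law or on the tie-breaking rule.

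For any arrival law with mean in $\gamma\Lambda$, Kolmogorov's inequality shows that (6) fails with probability $O(1/N)$. The second moment of $\|Q(\lceil T_0N\rceil)\|_1$ is $O(N^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|Q(\lceil T_0N\rceil)\|_1\le N/2+O(\sqrt N)\le3N/4$$
for all $N\ge N_0$, say. Iterating this bound, the mean time to reach $\{\|Q\|_1<N_0\}$ is at most $(T_0+1)N\sum_{i\ge0}(3/4)^i$. Hence the system is stable. ∎

## APPENDIX C
## PROOFS OF THEOREMS 3 AND 5

*Proof of Theorem 3:* Let class $0$ consist of the edges with $c_e\le1$, and class $j\ge1$ of those with $2^{j-1}<c_e\le2^j$. Let $\mathcal F$ consist of the stars with at most one edge in each class. Take $\theta=1/4$ and $\alpha_f=4/c_f$. Then (b) is immediate.

For (c), apply (3) to the part of a link that lies in one class. In class $j\ge1$, the total rate is at most $2^j$, so the load is at most $2$. In class $0$ we have $P_f\le2c_f$, so the load is again at most $2$. Thus $D=8$.

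For (a), we bound the terms of (2). For an edge of capacity $c$, put $b=e^{c/4}$. Then
$$\frac{e^{c/4}-1}{e^c-1}=\frac1{1+b+b^2+b^3}.$$
The term of class $0$ is therefore at most $1/4$. For $j\ge1$, the lower classes have total rate at most $(2^j-1)/4$. With $b_j=\exp(2^{j-3})$, the term of class $j$ is at most
$$\frac{e^{-1/4}\,b_j^2}{1+b_j+b_j^2+b_j^3}.$$
For $j=1,2,3,4$, these values are below $0.22$, $0.22$, $0.19$ and $0.10$. For $j\ge5$, their sum is below $\sum_{j\ge5}1/b_j<0.02$. The total is at most $1$, which proves (a).

Theorem 2 now gives $\Gamma_n^{\rm DL}\ge1/(8+12)=1/20$. For the upper bound, apply Lemma 3 with the BC type. By (3), $s\le1$, so every table has efficiency ratio at most $a/(2a-1)$ on that network. Let $a\to\infty$. ∎

*Proof of Theorem 5:* We use the same family. Let $\gamma<1/(24+8\sqrt n)$ and $g=4\gamma$. By Step 4 of Appendix B, it suffices to deduce (10) from (8). Note that $\alpha_f\lambda_f=\rho_f$.

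Let $\|h\|_\rho^2=\sum_e\rho_eh_e^2$. Suppose that the edge sets $E_i$ partition $\mathcal E$ and that the edge sets $E_i'$ are disjoint. By the Cauchy–Schwarz inequality, the operator that assigns $\sum_{f\in E'_i}\rho_fh_f$ to each $e\in E_i$ has norm at most $\max_i\sqrt{\rho(E_i)\rho(E'_i)}$, where $\rho(\cdot)$ denotes the sum of $\rho$ over a set. By (9), the terms of (8) have the following bounds.

| Term of (8) | Norm at most |
|---|---|
| the multiple of $h_e$ | $2g$ |
| $u(f)=u$ | $g$ |
| $u(f)=v$ | $g\sqrt n$ |
| $v(f)=u$ | $g\sqrt n$ |
| $v(f)=v$ | $g$ |
| $f\sim e$ | $2g$ |

These sum to $(6+2\sqrt n)g<1$. Hence $\|h\|_\rho=O(\|q(t_1)\|_1)$, uniformly in $\lambda\in\gamma\Lambda$. The same bound follows for $\sum_f\rho_fh_f$. Substituting it into (8) and using $2g<1$ gives (10). ∎

## APPENDIX D
## PROOF OF THEOREM 4

*Lower bound.* Let $\ell=\ln\ln n-\ln\ln\ln n$ and $\theta=\ell/(e^\ell-1)$, with $n$ so large that $4\theta<1$. Let class $0$ consist of the edges with $c_e\le4\ell$, and class $j\ge1$ of those with $2^{j+1}\ell<c_e\le2^{j+2}\ell$. A star $S$ belongs to $\mathcal F$ if
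$$\sum_{f\in S\text{ of class }j}\theta c_f\le2^j\ell\quad\text{for every }j\ge0.\tag{11}$$
Single edges belong to $\mathcal F$ because $4\theta<1$.

Since $\mathcal F$ is closed under subsets, (a) requires only the sum rate constraint in (1) for each $S\in\mathcal F$. If the highest class in $S$ is $j\ge1$, the total rate is below $2^{j+1}\ell$, which is less than the capacity of any edge of that class. If $S$ lies in class $0$, then $C=\sum_{f\in S}c_f\le e^\ell-1$. By concavity and $c_f\le P_f$,
$$\theta C\le\ln(1+C)\le\ln\Big(1+\sum_{f\in S}P_f\Big).$$

If adding an edge of class $j$ violates (11), the edges of that class already have total rate above $2^j\ell(1-4\theta)$. So (b) holds with $\alpha_f=1/(2^j\ell(1-4\theta))$ on class $j$. By (1), any link has total rate at most $\ln n+2^{j+2}\ell$ on class $j$. So (c) holds with
$$D=\frac{(\ln n)/\ell+4}{1-4\theta}=(1+o(1))\frac{\ln n}{\ln\ln n}.$$
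Also, $3/\theta\le3\ln n/(\ell\ln\ln n)=o(D)$. Theorem 2 gives the lower bound.

*Upper bound.* Apply Lemma 3 with the MAC type, $P=1$ and $a=1$. For any table with positive efficiency ratio, it gives $\gamma(\mathcal G,\mathsf T)\le s/k$, where $s\le\log_2(1+k)$ by (1).

The same network contains a star with $n$ edges. This star supports a total rate of $\ln(1+n)$, while MGMW serves at most $s\ln2$ there in any slot. With $L=\log_2(1+n)$, we therefore also have $\gamma(\mathcal G,\mathsf T)\le s/L$. Hence
$$\gamma(\mathcal G,\mathsf T)\le\frac{\log_2(1+k)}{\max(k,L)}\le\frac{\log_2(1+L)}L=(1+o(1))\frac{\ln\ln n}{\ln n}.$$
The second inequality holds because $\log_2(1+k)$ increases and $\log_2(1+k)/k$ decreases in $k$. ∎

## APPENDIX E
## PROOF OF THEOREM 6

*Lower bound.* Offer all links in which each rate is a multiple of $c_e/M$, for an integer $M$. Let $x$ be any link, and let $W'$ be the largest weight of an offered link on a subset of its edges. Single edges are offered at full capacity, so $c_eQ_e\le W'$ on every edge of $x$. Rounding $x$ down shows that $\langle Q,x\rangle\le(1+n/M)W'$. The argument for Theorem 1 then gives an efficiency ratio of at least $1/((n+1)(1+n/M))$. Let $M\to\infty$.

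*Upper bound, Step 1: The network.* Let $\kappa\ge3$ and $m=2n^2$. An edge of class $j\in\{1,\dots,m\}$ has capacity $c^{(j)}=\kappa^{j+1}$.

A star of either type whose edges have distinct classes supports the rates $(1-2/\kappa)c_e$. Indeed, the rates in the classes up to $j$ sum to at most
$$\frac{\kappa-2}{\kappa-1}\,c^{(j)}\le c^{(j)}-\kappa^j.$$
This gives (1). It also bounds the term of class $j$ in (2) by $2e^{-\kappa^j}$, and these bounds sum to less than $1$.

Fix $a$ and let $d=(n^2+1)a-1$. For each type and each $k\in\{1,\dots,n\}$, form the layered network in which $\mathcal L$ contains all lists of at most $n$ of these SNRs with exactly $k$ marked entries. Let $\mathcal G$ be the disjoint union of these $2n$ networks, with both types of star permitted. It does not depend on the table.

*Step 2: Balancing the classes.* Fix a table. Let $\mathcal X$ be the finite set of its entries, of both types, for lists of these SNRs. For $x\in\mathcal X$, let $\bar x_j$ be the load of $x$ on class $j$. If some class occurs in no entry, its edges are never served and the efficiency ratio is $0$. Otherwise
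$$\omega=\max_\pi\min_j\mathbb E_\pi\bar x_j>0,$$
where $\pi$ ranges over distributions on $\mathcal X$. Among the maximizers, choose $\pi$ with the largest value of $\mathbb E_\pi\|x\|^2$. Put $\sigma_j=\mathbb E_\pi\bar x_j\ge\omega$.

By duality and complementary slackness for these two linear programs, there are a probability vector $\xi$ and a vector $b\succeq0$ with the following properties:

- Every $x$ in the support of $\pi$ maximizes $\langle\xi,\bar x\rangle$ over $\mathcal X$, with value $\omega$.
- Every such $x$ also maximizes $\langle b,\bar x\rangle+\frac12\|x\|^2$ over $\mathcal X$.
- $\xi_j=b_j=0$ whenever $\sigma_j>\omega$.

Consequently, for all $T\ge0$, every $x$ in the support of $\pi$ maximizes
$$\langle b+T\xi,\bar x\rangle+\tfrac12\|x\|^2.\tag{12}$$

Draw $x$ from $\pi$, and mark each of its edges of class $j$ independently with probability $\omega/\sigma_j$. Let $\hat x_j$ be the marked load on class $j$, so that $\mathbb E\hat x_j=\omega$ for every $j$. Since $\langle\xi,\bar x\rangle>0$, some edge has a class with $\sigma_j=\omega$. Hence at least one edge is marked.

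There are $2n$ combinations of type and number $k$ of marked edges. As $\sum_j\mathbb E\hat x_j=2n^2\omega$, one of these events, say $\mathcal C$, has $\sum_j\mathbb E[\hat x_j\mathbf 1_{\mathcal C}]\ge n\omega$. Each term of this sum is at most $\omega$. On $\mathcal C$ we also have $\sum_j\hat x_j\le k$. Therefore
$$\mathbb E[\hat x_j\mid\mathcal C]\le\frac1n\sum_i\mathbb E[\hat x_i\mid\mathcal C]\le\frac kn.\tag{13}$$

*Step 3: The traffic.* Take the layered network that corresponds to $\mathcal C$. Form the random schedule $r$ of Appendix A from the marked entry $x$, conditioned on $\mathcal C$. On the marked edges of class $j$ in this network, put $q_e=\xi_j/c^{(j)}$ and $q^0_e=b_j/c^{(j)}$. On all other edges, put $q_e=q^0_e=0$. Then (ii) holds.

For every offered link of either type, $\Phi_T$ is at most the value (12) of its table entry. Equality holds for the links of $r$, because their unmarked edges lie in classes with $\xi_j=b_j=0$. So (i) holds.

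*Step 4: Serving the traffic with the other type.* Let $\beta=na/d$, and note that $d-a+1=n^2a$. By (4), every hub has load at most $\beta$ under $\mathbb Er$, and hence so does every private leaf. By (5) and (13), every shared leaf has load at most $\beta$ in each class and at most $n\beta$ in total.

The vector with entries $\mathbb Er_e/(\beta c_e)$ therefore sums to at most $1$ at each hub. At each leaf it sums to at most $1$ in each class and to at most $n$ in total. These are the capacity constraints of a flow network with integer capacities, running from a source through leaves, leaf–class pairs and hubs to a sink. By integrality of flows, the vector is a convex combination of $0$–$1$ vectors that satisfy the same constraints.

Each such $0$–$1$ vector is a union of node-disjoint stars centered at the former leaves. Each of these stars has at most $n$ edges, all of distinct classes. By Step 1, $(1-2/\kappa)\,\mathbb Er/\beta\in\Lambda$. Lemma 1 now gives, for every table,
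$$\gamma(\mathcal G,\mathsf T)\le\frac{na}{\big((n^2+1)a-1\big)(1-2/\kappa)}.$$
Letting $a$ and $\kappa$ tend to infinity completes the proof. ∎

## REFERENCES

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[2] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[3] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Adv. Appl. Probab.*, 2006.

[4] C. Joo, X. Lin, and N. B. Shroff, "Greedy maximal matching: Performance limits for arbitrary network graphs under the node-exclusive interference model," *IEEE Trans. Autom. Control*, 2009.

[5] B. Birand, M. Chudnovsky, B. Ries, P. Seymour, G. Zussman, and Y. Zwols, "Analyzing the performance of greedy maximal scheduling via local pooling and graph theory," *IEEE/ACM Trans. Netw.*, 2012.

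[6] P. Chaporkar, K. Kar, X. Luo, and S. Sarkar, "Throughput and fairness guarantees through maximal scheduling in wireless networks," *IEEE Trans. Inf. Theory*, 2008.

[7] X. Wu, R. Srikant, and J. R. Perkins, "Scheduling efficiency of distributed greedy scheduling algorithms in wireless networks," *IEEE Trans. Mobile Comput.*, 2007.

[8] Q. Li and R. Negi, "Maximal scheduling in wireless networks with priorities," arXiv:1112.0539.

[9] A. Sridharan, C. E. Koksal, and E. Uysal-Biyikoglu, "A greedy link scheduler for wireless networks with Gaussian multiple access and broadcast channels," arXiv:1002.3229.

[10] D. Yuan, V. Angelakis, L. Chen, E. Karipidis, and E. G. Larsson, "On optimal link activation with interference cancellation in wireless networking," arXiv:1112.1314.

[11] M. Ghaderi and M. Mollanoori, "Uplink scheduling in wireless networks with successive interference cancellation," *IEEE Trans. Mobile Comput.*, 2014.

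[12] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[13] D. Tse and P. Viswanath, *Fundamentals of Wireless Communication*. Cambridge Univ. Press, 2005.

[14] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, 1995.
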